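# THE EXACT BOUND FOR GENERIC IDENTIFIABILITY OF BANDED COVARIANCE AND PRECISION MATRICES WITH LATENT FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** With latent factors and locally dependent errors, a $p\times p$ covariance matrix is the sum of a matrix of rank $r$ and a matrix of bandwidth $K$. For every $p$ and $K$, this paper finds the exact bound $r^*$ for identifying the two components at generic parameter values. For $r\ge1$, there is one decomposition if $r<r^*$, there are finitely many if $r=r^*$, and there is a continuum if $r>r^*$. The bound agrees with the parameter count when $p\ge5K+3$. For wider bands it takes the smaller value $(2p-4K-3)/3$. The orders $r$ and $K$ are generically identified among all models with positive degrees of freedom, which gives a consistent selection criterion for fixed $p$. The identifiability results also hold for precision matrices. Finally, when the errors follow any graph of maximum degree $\Delta$ and $p-r\ge4\Delta+11$, positive degrees of freedom make the true decomposition generically the unique most parsimonious one, even if the graph is unknown.

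*Key words and phrases:* Banding, factor analysis, generic identifiability, Ledermann bound, order determination, precision matrix.

## 1. Introduction

Banding and factor modeling are two standard ways of giving structure to a large covariance matrix. Banding describes dependence between neighboring variables, such as adjacent frequencies, times, or locations. Factors describe influences that act on all variables at once. Spectra, longitudinal records, and discretized curves often contain both kinds of dependence, and the analyst then has to separate them.

Each structure has an order that must be determined. Bandwidths can be selected by resampling (Bickel and Levina, 2008), by testing (Qiu and Chen, 2012; An, Guo and Liu, 2014), or by the ridge ratio criterion of Zhu et al. (2025), which adapts a criterion for dimension determination (Zhu et al., 2020). These methods read the bandwidth from the vanishing or decay of distant entries. A single factor with nonzero loadings makes every distant entry nonzero. Before the bandwidth can be selected in the presence of factors, one must know whether the covariance matrix determines it.

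Let $\Sigma=LL^\top+\Psi$, where $L$ is $p\times r$ and $\Psi$ has bandwidth $K$. The case $K=0$ is classical factor analysis. Ledermann (1937) obtained a bound on $r$ by counting parameters, and Anderson and Rubin (1956) gave a sufficient condition for uniqueness that requires $r<p/2$. Shapiro (1985) treated generic local identifiability up to Ledermann's bound and conjectured generic uniqueness below it. Bekker and ten Berge (1997) proved that conjecture. The dimension of the model is given in Drton, Sturmfels and Sullivant (2007).

Less is known for correlated errors. Stanghellini (1997) and Vicard (2000) settled the case of one factor, and Grzebyk, Wild and Chouanière (2004) gave a sufficient graphical condition for several factors. The closest work on banded errors is Descary and Panaretos (2019). They recover the low-rank part from vanishing minors, under a condition that is essentially $r<p/2-K$ in our notation. For errors with a sparse graph of degree $\Delta$, Chandrasekaran et al. (2011) obtain recovery by convex programming under an incoherence condition that requires $\Delta\sqrt{r/p}$ to be small. Chandrasekaran, Parrilo and Willsky (2012) treat precision matrices in this way, and Farnè (2026) studies inference on the distance to a model with fewer factors. To our knowledge, the boundary of identifiability for general $r$ and $K$ has not been determined.

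We determine this boundary for all $p$ and $K$, at generic parameter values. If $K/p\to\kappa\le1/2$, the critical proportion of factors tends to

$$
1-\sqrt{2\kappa-\kappa^2}\quad\text{for }\kappa\le\tfrac15,\qquad\qquad \tfrac23(1-2\kappa)\quad\text{for }\kappa\ge\tfrac15 .
$$

This is between $4/3$ and $2$ times the proportion $1/2-\kappa$ reached by minors. The first expression is the parameter count. The second shows that parameter counting overstates the bound once the band is wider than about $p/5$. We also show that the count is exact for arbitrary error graphs whose degrees are below about $(p-r)/4$.

The proofs use stress matrices, a tool from rigidity theory (Connelly, 2005; Gortler, Healy and Thurston, 2010) that was brought to matrix completion by Singer and Cucuringu (2010) and Jackson, Jordán and Tanigawa (2014). Stress matrices correspond to orthogonal representations of graphs in the sense of Lovász, Saks and Schrijver (1989); see Connelly, Gortler and Theran (2020). Our main step is to bound the dimension of these representations at every rank, including all degenerate ones. This single bound gives both the dimension of the model and uniqueness.

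Section 2 constructs the identifiability criterion, states the main theorems, and derives a selector of the two orders. Section 3 treats precision matrices and general sparse matrices. Section 4 evaluates the bounds numerically, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Criterion Construction

### 2.1. Motivation and construction

A symmetric matrix is *$k$-banded* if its $(i,j)$ entry is zero whenever $|i-j|>k$. Throughout, ranks lie in $\{0,\ldots,p\}$ and bandwidths in $\{0,\ldots,p-1\}$.

**Assumption 1.** *$\Sigma=LL^\top+\Psi$, where $L\in\mathbb R^{p\times r}$ and $\Psi$ is positive definite and $K$-banded.*

A statement holds for *generic* $(L,\Psi)$ if it holds outside the zero set of a nonzero polynomial in their free entries. It then holds for Lebesgue almost all parameters.

A *decomposition of order $(q,k)$* is a representation $\Sigma=A+B$ with $A,B$ symmetric, $\operatorname{rank}A\le q$, and $B$ $k$-banded. It is *admissible* if $A\succeq0$ and $B\succ0$. Our uniqueness statements cover all decompositions, admissible or not.

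The two components have $D(r)=pr-\binom r2$ and $b_K=(K+1)p-\binom{K+1}2$ free parameters. The nominal degrees of freedom are therefore

$$
e(r,K)=\binom{p+1}2-D(r)-b_K=\binom{p-r+1}2-b_K. \tag{2.1}
$$

Ledermann's argument asks only that $e(r,K)\ge0$.

A second count is also relevant. Every $(r+1)\times(r+1)$ submatrix of $\Sigma$ lying above the band is singular. The number of such submatrices with consecutive rows and consecutive columns is

$$
t(r,K)=\binom{(p-K-2r)_+}{2}, \tag{2.2}
$$

where $x_+=\max(x,0)$. These constraints turn out to be independent. If $t>e$, the model has smaller dimension than its parameter space, and identifiability fails. Our criterion is thus

$$
e(r,K)>t(r,K). \tag{2.3}
$$

For $r\ge1$, the difference $e-t$ has the same sign as $r^*-r$ (see Section S3), where

$$
r^*=\begin{cases}\dfrac{2p+1-\sqrt{8b_K+1}}2,&\text{if }p\ge5K+3,\\[3mm] \dfrac{2p-4K-3}3,&\text{if }p<5K+3.\end{cases} \tag{2.4}
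$$

### 2.2. Identifiability properties

The main theorem states that these two counts describe every obstruction.

**Theorem 1.** *Suppose that Assumption 1 holds with $r\ge1$ and generic $(L,\Psi)$. Write $e=e(r,K)$ and $t=t(r,K)$.*

*(a) If $r<r^*$, then $(LL^\top,\Psi)$ is the only decomposition of $\Sigma$ of order $(r,K)$.*

*(b) If $r=r^*$, there are finitely many decompositions of this order.*

*(c) If $r>r^*$, the admissible decompositions of this order near $(LL^\top,\Psi)$ form a manifold of dimension $t-e>0$.*

*In all cases, the covariance matrices satisfying Assumption 1 form, near $\Sigma$, a smooth manifold of codimension $\max(e,t)$.*

**Remark 1.** For $K=0$, part (a) is the theorem of Bekker and ten Berge (1997). For fixed $K$, the bound is $r^*=p-\sqrt{2(K+1)p}+O(1)$. The last assertion also matters for testing. Under normal sampling with fixed $p$, the likelihood ratio statistic at a smooth point has a chi-square limit whose degrees of freedom equal the codimension (Drton, 2009). The correct number at generic parameters is therefore $\max(e,t)$, which can be much larger than $e$.

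Theorem 1 takes the orders as given. The following theorem compares different orders.

**Theorem 2.** *Suppose that Assumption 1 holds with generic $(L,\Psi)$. For every $(q,k)$ with $e(q,k)>0$, the matrix $\Sigma$ has a decomposition of order $(q,k)$ if and only if $q\ge r$ and $k\ge K$.*

**Remark 2.** Among models with positive degrees of freedom, extra factors cannot replace even one diagonal of the band, and extra diagonals cannot replace even one factor. In the range $0<e<t$, both orders are identified although the two components are not.

### 2.3. Order selection

Let $\hat\Sigma$ be the sample covariance matrix of $n$ independent and identically distributed observations. For $e(q,k)>0$, define

$$
\hat h(q,k)=\min_{A,B}\|\hat\Sigma-A-B\|_F^2,\qquad \hat s(q,k)=\frac{c_n}{\hat h(q,k)+c_n}. \tag{2.5}
$$

The minimum is over $A\succeq0$ of rank at most $q$ and $k$-banded $B\succeq0$. As in Zhu et al. (2025), the ridge $c_n>0$ is used to create a jump at the true order. Fix $0<\tau<1$. Let $\hat r$ and $\hat K$ be the smallest $q$ and the smallest $k$ that occur among the pairs with $\hat s(q,k)>\tau$, and set both to zero if there is no such pair.

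**Theorem 3.** *Suppose that Assumption 1 holds with generic $(L,\Psi)$ and $e(r,K)>0$. Let $p$ be fixed, and let the observations have finite fourth moments. If $c_n\to0$ and $nc_n\to\infty$, then*

$$
P(\hat r=r,\ \hat K=K)\to1 .
$$

*If also $1\le r<r^*$, the minimizers in (2.5) at $(\hat r,\hat K)$ estimate $LL^\top$ and $\Psi$ with error $O_P(n^{-1/2})$.*

## 3. Application to Precision Matrices and Sparse Matrices

### 3.1. The precision matrix

Suppose that the observed variables and $r$ latent variables are jointly normal. Suppose also that, given the latent variables, the observed ones form a Markov chain of order $K$. Taking a Schur complement gives the following form for $\Omega=\Sigma^{-1}$.

**Assumption 2.** *$\Omega=\Psi-LL^\top\succ0$, where $L\in\mathbb R^{p\times r}$ and $\Psi$ is $K$-banded.*

A decomposition $\Omega=A+B$ is now admissible if $A\preceq0$ and $B\succ0$. For selection, replace $\hat\Sigma$ in (2.5) by $\hat\Sigma^{-1}$, which exists with probability tending to one. Replace the constraint $A\succeq0$ by $A\preceq0$ and $-\operatorname{tr}A\le R$, for a fixed finite $R$.

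**Theorem 4.** *Theorems 1 and 2 hold under Assumption 2, with $\Omega$ and $-LL^\top$ in place of $\Sigma$ and $LL^\top$. Theorem 3 holds for the modified selector if $R\ge\operatorname{tr}(LL^\top)$.*

### 3.2. General and unknown sparsity patterns

Let $G$ be a graph on $\{1,\ldots,p\}$ with edge set $E$ and maximum degree $\Delta$. A symmetric matrix is *supported on $G$* if its off-diagonal entries vanish outside $E$. Put

$$
e(r,G)=\binom{p-r+1}2-p-|E|. \tag{3.1}
$$

Define the *size* of any decomposition $A+B$ into symmetric matrices as its number of parameters,

$$
D(\operatorname{rank}A)+p+\#\{i<j:B_{ij}\ne0\}.
$$

**Theorem 5.** *Let $\Theta=\Psi\pm LL^\top$, where $L\in\mathbb R^{p\times r}$, $r\ge1$, $\Psi$ is supported on $G$, and $(L,\Psi)$ is generic. Suppose that $p-r\ge4\Delta+11$.*

*(a) The number of decompositions of $\Theta$ into a matrix of rank at most $r$ and a matrix supported on $G$ is one if $e(r,G)>0$, finite if $e(r,G)=0$, and infinite if $e(r,G)<0$.*

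*(b) If $e(r,G)>0$, every other decomposition of $\Theta$, with any rank and any support, has strictly larger size than $(\pm LL^\top,\Psi)$.*

**Remark 3.** Part (b) says that parsimony determines the rank, the graph, and both components. The degree condition is optimal up to a constant factor. Indeed, if $p-r\le\Delta$, some variable has fewer than $r$ non-neighbors. Its row of $L$ can then be moved orthogonally to their rows, which changes only entries that $\Psi$ can absorb. For a $\Delta$-regular graph with $p\ge16\Delta+56$, the degree condition follows from $e(r,G)\ge0$. The parameter count is therefore exact for all such graphs.

## 4. Numerical Illustration

Table 1 evaluates the bounds from their formulas. No simulation is involved.

Table 1. The largest number of factors satisfying each condition.

| $p$ | $K$ | Minors: $r<p/2-K$ | Theorem 1(a): $r<r^*$ | Counting: $e>0$ |
|---:|---:|---:|---:|---:|
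| 60 | 3 | 26 | 38 | 38 |
| 60 | 10 | 19 | 25 | 25 |
| 60 | 20 | 9 | 12 | 14 |
| 60 | 27 | 2 | 2 | 9 |
| 1,000 | 5 | 494 | 891 | 891 |
| 1,000 | 100 | 399 | 562 | 562 |
| 1,000 | 400 | 99 | 132 | 199 |

The sonar data have $p=60$, and Zhu et al. (2025) report bandwidths 3 and 27 for the two classes. A band of width 3 can generically be separated from 38 factors. A band of width 27 cannot be separated from four. With $K=27$ and $r=9$, the usual count gives 24 degrees of freedom. The true codimension is 105, and a generic covariance matrix in this model has an 81-dimensional family of decompositions.

## 5. Conclusion

Generic identifiability of a banded matrix in the presence of latent factors is decided by comparing two integers: the nominal degrees of freedom and the number of consecutive minors above the band. For general error graphs of moderate degree, the degrees of freedom alone decide it.

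The identifiability theorems hold in every dimension, whereas the consistency theorem is for fixed $p$. We make no claim about the sample size needed near the boundary, or about efficient computation of (2.5). On the boundary $r=r^*$, we prove finiteness but do not count the solutions.

## Supplementary Material

### S1. Two general lemmas

We work over $\mathbb C$ with the bilinear product $x\cdot y=x^\top y$. From algebraic geometry we use two standard facts (Harris, 1992, Lectures 11 and 14):

- The dimension of a constructible set is at most the dimension of its image under a polynomial map plus the largest fiber dimension. For an irreducible source, the generic fiber has dimension equal to that of the source minus that of the image.
- The closure of the image of a polynomial map on an affine space is irreducible, and its dimension is the generic rank of the differential.

A subspace of $\mathbb C^s$ is *isotropic* if the product vanishes on it. Its dimension is then at most $s/2$. A symmetric matrix of rank $s$ equals $MM^\top$ for some $M\in\mathbb C^{p\times s}$ of rank $s$. The possible $M$ form one orbit of the complex orthogonal group, of dimension $\binom s2$.

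Fix a graph $G$; the band is a special case. Let $\mathcal B_G$ be the space of complex symmetric matrices supported on $G$, and put

$$
N=\binom{p+1}2,\qquad b=\dim\mathcal B_G,\qquad d=p-r,\qquad e=\binom{d+1}2-b .
$$

Under the trace form, $\mathcal B_G^\perp$ consists of the symmetric matrices that vanish on the diagonal and on the edges. Define

$$
z(s)=\dim\{W\in\mathcal B_G^\perp:\operatorname{rank}W=s\},
$$

with $z(s)=-\infty$ if the set is empty.

Let $V=V(r,G)$ be the Zariski closure of the image of $\Phi(L,\Psi)=LL^\top+\Psi$ on $\mathbb C^{p\times r}\times\mathcal B_G$. The differential of $\Phi$ has image $\mathcal T_L+\mathcal B_G$, where $\mathcal T_L=\{LH^\top+HL^\top:H\in\mathbb C^{p\times r}\}$. The orthogonal complement of this image is the *stress space*

$$
\mathcal W(L)=\{W\in\mathcal B_G^\perp:WL=0\}.
$$

Hence the generic dimension $w$ of $\mathcal W(L)$, which is also its minimum, is the codimension of $V$. When $L$ has rank $r$, we have $\dim\mathcal T_L=D(r)$, and so

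$$
\dim\mathcal W(L)=e+\dim(\mathcal T_L\cap\mathcal B_G). \tag{S.1}
$$

In particular, $w\ge e$. We will also use the identity

$$
D(s)-b-rs=e-\binom{d-s+1}2,\qquad 0\le s\le d. \tag{S.2}
$$

A nonzero complex polynomial cannot vanish at all real points. Statements proved for generic complex parameters therefore hold for generic real ones.

**Lemma 1.** *There is an integer $0\le s\le d$ such that $\mathcal W(L)$ contains a matrix of rank $s$ for generic $L$, and*

$$
w\le z(s)-rs .
$$

**Proof.** Let $U$ be the Zariski open set on which $\operatorname{rank}L=r$ and $\dim\mathcal W(L)=w$. The set $I=\{(L,W):L\in U,\ W\in\mathcal W(L)\}$ is a vector bundle over $U$. It is thus irreducible, of dimension $pr+w$.

Let $s$ be the largest rank of $W$ on $I$. Since $WL=0$, we have $s\le d$. This rank is attained on a dense open subset $I^\circ$, whose projection to $U$ contains a dense open set.

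Now project $I^\circ$ to $W$. The image has dimension at most $z(s)$. Each fiber lies in $\{L:WL=0\}$, which has dimension $r(p-s)$. Hence $pr+w\le z(s)+r(p-s)$. $\square$

The next lemma is a version of Connelly's (2005) stress argument.

**Lemma 2.** *Suppose that $w=e$ and that $s=d$ in Lemma 1. Let $G'\subseteq G$ and $r'$ satisfy $V(r',G')\subseteq V$. For generic $(L,\Psi)$, the equality*

$$
LL^\top+\Psi=L'L'^\top+B,\qquad L'\in\mathbb C^{p\times r'},\quad B\in\mathcal B_{G'},
$$

*implies $L'L'^\top=LL^\top$ and $B=\Psi$.*

**Proof.** Generically, $\Theta=\Phi(L,\Psi)$ is a smooth point of $V$ with tangent space $\mathcal W(L)^\perp$. The parametrization of $V(r',G')$ takes values in $V$. Its differential at $(L',B)$ therefore takes values in this tangent space, and so $WL'=0$ for every $W\in\mathcal W(L)$.

Choose $W$ of rank $d$. Its kernel is the column space of $L$, so $L'=LC$ for some matrix $C$. Then

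$$
B-\Psi=L(I_r-CC^\top)L^\top\in\mathcal T_L\cap\mathcal B_G .
$$

This intersection is zero by (S.1). $\square$

### S2. Symmetric matrices that vanish on a band

**Lemma 3.** *For the band of width $K$:*

*(a) if $s\ge2K+1$, then $z(s)\le D(s)-b_K$;*

*(b) if $s\le2K$ and $h=\lfloor s/2\rfloor$, then $z(s)\le h(p-K-1)-\binom h2$.*

**Proof.** The case $s=0$ is trivial. For $s\ge1$, let $\mathcal X$ be the set of $M\in\mathbb C^{p\times s}$ of rank $s$ whose rows satisfy

$$
x_i\cdot x_j=0\quad\text{whenever }|i-j|\le K .
$$

Then $z(s)=\dim\mathcal X-\binom s2$.

Set $x_i=0$ for $i\notin\{1,\ldots,p\}$. Let $F[j,i]=\operatorname{span}(x_j,\ldots,x_i)$, which is zero if $j>i$. Write $f[j,i]=\dim F[j,i]$ and $\rho_i=f[i-K,i-1]$. We use the following terms.

- An index $1\le i\le p+K$ is *new* if $x_i\notin F[i-K,i-1]$, and *old* otherwise.
- For old $i$, let $\lambda(i)$ be the largest $j\in\{i-K,\ldots,i\}$ such that $x_i\in F[j,i-1]$.
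- An index $l$ is *final* if $x_l\notin F[l+1,l+K]$.

New and final indices lie in $\{1,\ldots,p\}$. Partition $\mathcal X$ into finitely many constructible strata according to all the numbers $f[j,i]$. The notions above are constant on each stratum. Fix a nonempty stratum $\mathcal S$, and let $\nu$ be its number of new indices. The new rows span all the rows, so $s\le\nu\le p$.

*Step 1: choosing the rows in order.* If $i$ is old, then $x_i$ lies in a space of dimension $f[\lambda(i),i-1]$ determined by the earlier rows.

If $i$ is new, then $F[i-K,i]$ is isotropic of dimension $\rho_i+1$, so $\rho_i<s/2$. The space $F[i-K,i-1]^\perp$ has dimension $s-\rho_i>s/2$ and is therefore not isotropic. The equation $x_i\cdot x_i=0$ confines $x_i$ to a hypersurface in this space. Adding the fiber dimensions gives

$$
\dim\mathcal S\le\sum_{i\ \mathrm{new}}(s-1-\rho_i)+\sum_{i\ \mathrm{old}}f[\lambda(i),i-1]. \tag{S.3}
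$$

The old indices $i>p$ contribute zero, because $\lambda(i)=i$ for them.

*Step 2: double counting.* Fix an old $i$. Enlarge $F[\lambda(i),i-1]$ to $F[i-K,i-1]$ by adding the vectors $x_l$ from right to left. Each final $l$ raises the dimension, since $F[l+1,i-1]\subseteq F[l+1,l+K]$. Hence

$$
f[\lambda(i),i-1]\le\rho_i-\#\{l\text{ final}:i-K\le l<\lambda(i)\}.
$$

Now fix a final $l$. The old indices $i$ with $i-K\le l<\lambda(i)$ are exactly the $i\in\{l+1,\ldots,l+K\}$ for which $x_i\in F[l+1,i-1]$. There are $K-f[l+1,l+K]$ of them. Therefore

$$
\sum_{i\ \mathrm{old}}f[\lambda(i),i-1]\le\sum_{i\ \mathrm{old}}\rho_i-\sum_{l\ \mathrm{final}}\big(K-f[l+1,l+K]\big). \tag{S.4}
$$

*Step 3: matching upward and downward steps.* Consider the walk

$$
\rho_1,\ f[1-K,1],\ \rho_2,\ f[2-K,2],\ \ldots,\ f[p,p+K],\ \rho_{p+K+1}.
$$

It starts and ends at zero. Each new $i$ produces a step from $\rho_i$ up to $\rho_i+1$. Each final $l$ produces a step from $f[l+1,l+K]+1$ down to $f[l+1,l+K]$. All other steps are zero. The walk crosses between any two adjacent levels equally often in both directions. There are thus $\nu$ final indices, and

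$$
\sum_{l\ \mathrm{final}}f[l+1,l+K]=\sum_{i\ \mathrm{new}}\rho_i .
$$

Combining this with (S.3) and (S.4), we obtain

$$
\dim\mathcal S\le\nu(s-1-K)+\sum_{i\ \mathrm{old}}\rho_i. \tag{S.5}
$$

*Step 4: maximizing over strata.* Let $h=\min(K,\lfloor s/2\rfloor)$. Each $F[i-K,i-1]$ is isotropic and spanned by $K$ vectors, so $\rho_i\le h$. Also, $\rho_{p+u}\le K+1-u$ for $1\le u\le K$. There are $p-\nu$ old indices up to $p$, and $\sum_{u=1}^K\min(h,u)=Kh-\binom h2$. Thus (S.5) gives

$$
\dim\mathcal S\le\nu(s-1-K-h)+(p+K)h-\binom h2. \tag{S.6}
$$

If $s\ge2K+1$, then $h=K$ and the coefficient of $\nu$ is nonnegative. Taking $\nu=p$ gives $\dim\mathcal S\le ps-b_K$. Subtracting $\binom s2$ proves (a).

If $s\le2K$, then $h=\lfloor s/2\rfloor$ and the coefficient is at most $h-K\le0$. Take $\nu=s$ and subtract $\binom s2$. For $s=2h$ the result is $h(p-K-1)-\binom h2$. For $s=2h+1$ it is the same quantity plus $h-K\le0$. This proves (b). $\square$

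### S3. Proof of Theorem 1

*The sign of $e-t$.* Let $r_0=(p-K-1)/2$. Expanding (2.1) and (2.2) gives

$$
e-t=\tfrac12\,r\,(2p-4K-3-3r)\qquad\text{for }r\le r_0 .
$$

For integers $r\ge r_0$ we have $e-t=e$. Regard both expressions as functions of real $r$. They agree at $r_0$, and $e$ is strictly decreasing on $[0,p]$. At $r_0$, the factor in parentheses equals $(p-5K-3)/2$.

If $p\ge5K+3$, the sign therefore changes at the smaller root of $e$. Otherwise it changes at $(2p-4K-3)/3$. In both cases, $e-t$ has the sign of $r^*-r$ for $1\le r\le p$.

*The lower bound on $w$.* For generic $L$, any $r$ rows are independent. For $1\le i\le d$, there is thus a vector $v_i$ supported on $\{i,\ldots,i+r\}$, with nonzero $i$th entry and $v_i^\top L=0$. These vectors are linearly independent. The matrices

$$
v_iv_j^\top+v_jv_i^\top,\qquad j-i\ge r+K+1,
$$

are then independent, vanish on the band, and annihilate $L$. There are $t$ of them. Together with (S.1), this gives $w\ge\max(e,t)$.

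*The upper bound on $w$.* Take $s$ from Lemma 1. If $s\ge2K+1$, Lemma 3(a) and (S.2) give

$$
w\le e-\binom{d-s+1}2. \tag{S.7}
$$

If $s\le2K$, Lemma 3(b) and $s\ge2h$ give

$$
w\le h(p-K-1-2r)-\binom h2=\sum_{u=1}^h(p-K-2r-u)\le t. \tag{S.8}
$$

Hence $w=\max(e,t)$.

*Part (a).* Here $w=e>t$, so (S.8) is impossible. Then (S.7) forces $s=d$. Lemma 2, with $r'=r$ and $G'=G$, gives uniqueness.

*Part (b).* Here $w=e$. The irreducible variety of pairs $(A,B)$ with $\operatorname{rank}A\le r$ and $B\in\mathcal B_G$ has dimension $N-e=\dim V$. The addition map to $V$ is dominant, so its generic fiber is finite.

*Part (c).* Near $(LL^\top,\Psi)$, the admissible pairs form a real manifold of dimension $N-e$. The addition map has its maximal rank $N-w$ at this point, and hence in a neighborhood. By the constant rank theorem, its fiber is locally a manifold of dimension $w-e=t-e$.

*The last assertion.* The variety $V$ is defined over $\mathbb R$, and generically $\Sigma$ is a smooth point of it. The real points of $V$ near $\Sigma$ therefore form a manifold of codimension $w$. The real map $\Phi$ is a submersion into this manifold at $(L,\Psi)$. The model thus contains a neighborhood of $\Sigma$ in the manifold, and it is contained in $V$. $\square$

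### S4. Proof of Theorem 2

Sufficiency is immediate. There are finitely many pairs $(q,k)$, so for necessity we may fix one with $e(q,k)>0$. Write $V(q,k)$ for the corresponding variety. It has codimension at least $e(q,k)$, so it is a proper subvariety of the symmetric matrices.

*The case $q<r$.* It suffices to show that $V(r,K)\not\subseteq V(q,k)$. Suppose otherwise. Then $V(q,k)$ contains every symmetric matrix of rank at most $q+1$. It is invariant under adding $k$-banded matrices, so it contains $V(q+1,k)$. It is therefore invariant under adding any matrix $xx^\top$. Every complex symmetric matrix is a sum of such matrices, so $V(q,k)$ is the whole space. This is a contradiction.

*The case $k<K$.* Fix $q'\le q$. Let $\mathcal Y$ be the set of pairs $(A,A')$ of symmetric matrices of ranks exactly $r$ and $q'$ such that $\Gamma=A'-A$ is $K$-banded and has no zero on its $K$th superdiagonal.

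On the product of the two manifolds of fixed rank, consider the map that sends $(A,A')$ to the $N-b_K$ entries of $A'-A$ above the band. We claim that it is a submersion at every point of $\mathcal Y$.

An element of the cokernel is a symmetric $W$ that vanishes on the band and satisfies $AW=A'W=0$. Then $\Gamma W=0$. Row $i$ of the equation $\Gamma x=0$ determines $x_{i+K}$ from earlier coordinates, so a solution with $x_1=\cdots=x_K=0$ is zero. The leading $K\times K$ block of $W$ vanishes, and hence so do its first $K$ columns. By symmetry its first $K$ rows vanish, and hence so do all its columns. This proves the claim.

It follows that

$$
\dim\mathcal Y\le D(r)+D(q')-(N-b_K)=D(r)+b_K-b_k-e(q',k). \tag{S.9}
$$

Now suppose that $LL^\top+\Psi=A'+B$, where $A'$ has rank $q'$ and $B$ is $k$-banded. Then $A'-LL^\top=\Psi-B$ agrees with $\Psi$ on superdiagonals $k+1,\ldots,K$. For generic $(L,\Psi)$, this implies $(LL^\top,A')\in\mathcal Y$. The pair formed by $LL^\top$ and these superdiagonals of $\Psi$ thus lies in the image of $\mathcal Y$ under a fixed linear map.

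As $(L,\Psi)$ varies, such pairs fill an irreducible variety of dimension $D(r)+b_K-b_k$. Since $e(q',k)\ge e(q,k)>0$, (S.9) shows that a generic pair avoids the image of $\mathcal Y$. This holds for every $q'\le q$. $\square$

### S5. Proofs of Theorems 3 and 4

Under Assumption 2, $\Omega=\Phi(\mathrm iL,\Psi)$. Substituting $\mathrm iL$ for $L$ takes a nonzero polynomial to a nonzero polynomial, so generic complex statements apply. The real differential of $\Psi-LL^\top$ has the same image as that of $\Psi+LL^\top$. The proofs of Theorems 1 and 2 therefore apply to $\Omega$.

For selection, let $\Theta$ be $\Sigma$ or $\Omega$, and let $\hat\Theta$ be its sample version. Then $\|\hat\Theta-\Theta\|_F=O_P(n^{-1/2})$.

The feasible set in (2.5) is closed, and the addition map is proper on it. For covariance matrices, this follows from $\|A+B\|_F^2\ge\|A\|_F^2+\|B\|_F^2$ for $A,B\succeq0$. For precision matrices, it follows from the bound on $A$. Hence the set of feasible sums is closed and the minimum is attained.

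If $q\ge r$ and $k\ge K$, then $\hat h(q,k)=O_P(1/n)$, so $\hat s(q,k)\to1$ in probability. For any other pair with $e(q,k)>0$, Theorem 2 shows that $\Theta$ has positive distance from the feasible sums, so $\hat s(q,k)\to0$ in probability. There are finitely many pairs, and $(r,K)$ is among them. This proves consistency.

Finally, let $1\le r<r^*$. A minimizer at $(r,K)$ satisfies

$$
\|\hat A+\hat B-\Theta\|_F\le2\|\hat\Theta-\Theta\|_F .
$$

Properness and Theorem 1(a) imply that $(\hat A,\hat B)$ converges in probability to the true pair. Near that pair the feasible set is a manifold, and the addition map is an immersion by (S.1). It therefore has a local Lipschitz inverse on its image, which gives the stated rate. $\square$

### S6. Proof of Theorem 5

Let $\mathcal X_s(G)$ be the set of $(x_1,\ldots,x_p)\in(\mathbb C^s)^p$ such that $x_i\cdot x_j=0$ whenever $i=j$ or $\{i,j\}\in E$. Let $\gamma(s)$ be its codimension, and recall that $b=p+|E|$. Then

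$$
z(s)\le D(s)-\gamma(s). \tag{S.10}
$$

Part (a) of the next lemma is a complete intersection statement. For results of this kind without the equations $x_i\cdot x_i=0$, see Conca and Welker (2019) and Kapon (2019).

**Lemma 4.** *Let $G$ have maximum degree at most $\Delta$.*

*(a) If $s\ge2\Delta+1$, then $\gamma(s)\ge b$.*

*(b) If $1\le s\le2\Delta$, then $\gamma(s)>bs/(2\Delta+4)$.*

**Proof.** (a) Call $j$ *exceptional* if it has a neighbor $i$ such that

$$
x_j\in\operatorname{span}\{x_l:l<j,\ l\text{ is a neighbor of }i\}.
$$

Partition $\mathcal X_s(G)$ according to the set of exceptional indices, and choose the vectors in order.

An exceptional $x_j$ lies in a finite union of subspaces of dimension at most $\Delta-1$, determined by the earlier vectors. It contributes codimension at least $s-\Delta+1\ge1+\deg j$.

Suppose that $i$ is not exceptional, and let $u_i$ be the number of its earlier non-exceptional neighbors. By definition, their vectors are independent. Their orthogonal complement has dimension $s-u_i>s/2$, so it is not isotropic. Thus $x_i$ contributes codimension at least $u_i+1$.

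In the sum of these contributions, every vertex and every edge is counted at least once. Hence $\gamma(s)\ge b$.

(b) Put $k=\lfloor(s-1)/2\rfloor<\Delta$. By Vizing's (1964) theorem, the edges of a graph of maximum degree at most $\Delta$ can be partitioned into $\Delta+1$ matchings. The $k$ largest matchings form a subgraph of maximum degree at most $k$, with at least $k|E|/(\Delta+1)$ edges. Applying (a) to this subgraph gives

$$
\frac{\gamma(s)}b\ge\frac{p+k|E|/(\Delta+1)}{p+|E|}.
$$

The right side decreases in $|E|$, and $|E|\le p\Delta/2$. It is therefore at least

$$
\frac{2+k\Delta/(\Delta+1)}{\Delta+2}>\frac{k+1}{\Delta+2}\ge\frac s{2\Delta+4}.\qquad\square
$$

We next prove the following claim for any graph of maximum degree at most $\Delta$.

> If $d\ge4\Delta+7$ and $e\ge0$, then $w=e$. If also $e>0$, then $s=d$ in Lemma 1.

Take $s$ from Lemma 1, and suppose first that $1\le s\le2\Delta$. Put

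$$
\theta=\frac{ds-\binom s2}{\binom{d+1}2}.
$$

Then $\theta\le1$ and $\theta\le2s/(d+1)\le s/(2\Delta+4)$. By Lemma 1, (S.10), and Lemma 4(b),

$$
w\le ds-\binom s2-\gamma(s)<\theta\binom{d+1}2-\theta b=\theta e\le e .
$$

This contradicts $w\ge e$.

If $s=0$, then $w=0$, which forces $e=0$. If $s\ge2\Delta+1$, then Lemma 4(a) and (S.2) give $w\le e-\binom{d-s+1}2$, so $w=e$ and $s=d$. This proves the claim.

*Part (a).* As in Section S5, the sign in front of $LL^\top$ plays no role. For $e>0$, apply the claim and Lemma 2. For $e=0$, the claim gives $w=e$, and we argue as in Theorem 1(b). For $e<0$, the constant rank argument of Theorem 1(c) gives a real fiber of dimension $w-e>0$.

*Part (b).* Consider a decomposition of size at most $D(r)+b$, with rank $r'$ and support graph $G'$. There are finitely many such pairs $(r',G')$. A generic $\Theta$ avoids each $V(r',G')$ that does not contain $V$, so we may assume that $V\subseteq V(r',G')$. By the claim,

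$$
\dim V(r',G')\le D(r)+b=\dim V .
$$

Both varieties are irreducible, so they are equal. In particular, $V$ is invariant under adding elements of $\mathcal B_{G'}$.

Suppose that $G'$ has an edge outside $G$, and let $G^+$ be $G$ with this edge added. The invariance gives $V(r,G^+)\subseteq V$. However, $G^+$ has maximum degree at most $\Delta+1$, we have $d\ge4(\Delta+1)+7$, and $e(r,G^+)=e-1\ge0$. By the claim, $V(r,G^+)$ has codimension $e-1$. It cannot lie in $V$, which has codimension $e$.

Hence $G'\subseteq G$. Lemma 2 now shows that the decomposition is the true one. $\square$

## References

An, B., Guo, J. and Liu, Y. (2014). Hypothesis testing for band size detection of high-dimensional banded precision matrices. *Biometrika* **101**, 477–483.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* **5**, 111–150.

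Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra and its Applications* **264**, 255–263.

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *The Annals of Statistics* **36**, 199–227.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *The Annals of Statistics* **40**, 1935–1967.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization* **21**, 572–596.

Conca, A. and Welker, V. (2019). Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. *Algebra & Number Theory* **13**, 455–484.

Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry* **33**, 549–563.

Connelly, R., Gortler, S. J. and Theran, L. (2020). Generically globally rigid graphs have generic universally rigid frameworks. *Combinatorica* **40**, 1–37.

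Descary, M.-H. and Panaretos, V. M. (2019). Functional data analysis by matrix completion. *The Annals of Statistics* **47**, 1–38.

Drton, M. (2009). Likelihood ratio tests and singularities. *The Annals of Statistics* **37**, 979–1012.

Drton, M., Sturmfels, B. and Sullivant, S. (2007). Algebraic factor analysis: Tetrads, pentads and beyond. *Probability Theory and Related Fields* **138**, 463–493.

Farnè, M. (2026). Structural latent dimension under declared links: Margins, tangent cones and detection limits. *arXiv:2611.19322*.

Gortler, S. J., Healy, A. D. and Thurston, D. P. (2010). Characterizing generic global rigidity. *American Journal of Mathematics* **132**, 897–939.

Grzebyk, M., Wild, P. and Chouanière, D. (2004). On identification of multi-factor models with correlated residuals. *Biometrika* **91**, 141–151.

Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer, New York.

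Jackson, B., Jordán, T. and Tanigawa, S. (2014). Combinatorial conditions for the unique completability of low-rank matrices. *SIAM Journal on Discrete Mathematics* **28**, 1797–1819.

Kapon, G. (2019). Singularity properties of graph varieties. Preprint.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* **2**, 85–93.

Lovász, L., Saks, M. and Schrijver, A. (1989). Orthogonal representations and connectivity of graphs. *Linear Algebra and its Applications* **114/115**, 439–454.

Qiu, Y. and Chen, S. X. (2012). Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. *The Annals of Statistics* **40**, 1285–1314.

Shapiro, A. (1985). Identifiability of factor analysis: Some results and open problems. *Linear Algebra and its Applications* **70**, 1–7.

Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications* **31**, 1621–1641.

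Stanghellini, E. (1997). Identification of a single-factor model using graphical Gaussian rules. *Biometrika* **84**, 241–244.

Vicard, P. (2000). On the identification of a single-factor model with correlated residuals. *Biometrika* **87**, 199–205.

Vizing, V. G. (1964). On an estimate of the chromatic class of a $p$-graph. *Diskretnyi Analiz* **3**, 25–30.

Zhu, X., Guo, J., Guo, X., Zhu, L. and Zheng, J. (2025). Bandwidth selection for large covariance and precision matrices. *Statistica Sinica* **35**, 321–341.

Zhu, X., Guo, X., Wang, T. and Zhu, L. (2020). Dimensionality determination: A thresholding double ridge ratio criterion. *Computational Statistics and Data Analysis* **146**, 106910.
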